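# Unbounded energy and lift of steady axisymmetric Navier-Stokes flows with bounded Dirichlet boundary controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a steady Navier-Stokes flow can be in comparison with its boundary values. The domain is a smooth, bounded, three-dimensional domain of revolution whose boundary components meet the axis. There is no body force and no net flux through any boundary component. First, we exhibit fixed smooth controls for which the kinetic energy, the dissipation rate and the maximal speed of every axisymmetric solution tend to infinity as the viscosity tends to zero. These controls can be supported in an arbitrarily small cap around the axis. Hence no linear a-priori estimate holds, whichever norm is used for the control. Second, with controls acting on the whole boundary, we construct solutions that converge to a non-zero vortex of Hill's type while their boundary values tend to zero uniformly. Suppose this vortex lifts an immersed body, as it does for a ball placed below the centre of a spherical container. Then bounded controls produce zero drag and a lift that grows at least like a power of the Reynolds number. Without control bounds, the $L^2$-regularized lift maximization problem is then unbounded for every viscosity and every regularization parameter.

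**Keywords.** Navier-Stokes equations, Dirichlet boundary control, a-priori estimates, lift maximization, vanishing viscosity, suction.

**AMS subject classifications.** Primary: 35Q30, Secondary: 49J20, 76D10, 76D55

## 1 Introduction

Suction and blowing through a wall are used to raise the lift of a body, and one wants to know how much can be gained with a given control effort. This leads to a basic question about the state equation: can a steady flow be much larger than the boundary velocity that drives it?

Let $\Omega\subset\mathbb R^3$ be a bounded domain with boundary $\Gamma$ and outer normal $\mathbf n$. The velocity $y$, the pressure $p$ and the control $u$ are related by
$$-\nu\Delta y+(y\cdot\nabla)y+\nabla p=0,\quad \operatorname{div}y=0\quad\text{in }\Omega,\qquad y=u\quad\text{on }\Gamma. \tag{1.1}$$
The flux of $u$ through each component of $\Gamma$ is zero. If the component $\Gamma_b$ bounds an immersed body, then the force on the body in direction $e$ is
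$$F_e=-\int_{\Gamma_b}\Big(\nu\frac{\partial y}{\partial\mathbf n}-p\,\mathbf n\Big)\cdot e\,dS. \tag{1.2}$$
The lift $f_l$ corresponds to the vertical vector $e_z$, and the drag $f_d$ to a fixed horizontal vector. John and Wachsmuth [13] considered the following problem **(P)**: minimize
$$J(y,u)=-f_l+\frac\alpha2\|u\|_{L^2(\Gamma)}^2 \tag{1.3}$$
subject to (1.1), the drag constraint $f_d\le D_0$, and the conditions $u\in U$ on a part $\Gamma_c$ of $\Gamma$ and $u=0$ elsewhere. They derived optimality conditions, but obtained existence of minimizers only for a modified problem. The first obstacle they name is that the estimate
$$\|y\|_{L^3(\Omega)}\le C\|u\|_{L^2(\Gamma)} \tag{1.4}$$
is available only for small data, so that they have no lower bound for $J$. They give no example in which (1.4) fails.

The system (1.1) is invariant under the scaling
$$(y,p,u,\nu)\mapsto(ty,\,t^2p,\,tu,\,t\nu),\qquad t>0. \tag{1.5}$$
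A linear estimate for all data at one viscosity is therefore the same as an estimate that is uniform in the Reynolds number.

We briefly recall what is known. Solvability of (1.1) for large data goes back to Leray [18] and Hopf [12]; see Galdi [9]. For data in $L^2(\Gamma)$ it is due to Marušić-Paloka [19]; see also Kim [14]. Hopf's method gives a bound that is exponential in the Reynolds number. Maximum modulus estimates for large data were proved by Solonnikov [22] and by Maz'ya and Rossmann [20], again without uniformity in $\nu$. Finn, Ouazzi and Turek [8] tested numerically, in the plane, whether bounds like those for harmonic functions can be expected.

For impermeable walls, the dissipation rate $\nu\|\nabla y\|_{L^2}^2$ is bounded uniformly as $\nu\to0$; see Doering and Constantin [4] and Wang [25]. For permeable walls there are bounds in a channel with uniform suction [5], and on time intervals where a classical Euler solution exists [23, 26]. Steady flows with closed streamlines at small viscosity were studied by Batchelor [2]. Rigorous results [6, 7] concern planar flows driven by a wall that moves about as fast as the fluid. We know of no earlier example of (1.1) with fixed smooth data and unbounded energy.

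We prove that uniform estimates are false. Throughout, $\Omega$ is a smooth domain of revolution about the vertical axis, and all components of $\Gamma$ meet the axis.

The first result, Theorem 3.2, concerns a fixed smooth control that injects swirling fluid and removes it at the axis. For small $\nu$, *every* axisymmetric solution satisfies
$$\|y\|_{L^2}^2\ge c\log\log\frac1\nu,\qquad \nu\|\nabla y\|_{L^2}^2\ge c\log\log\frac1\nu,\qquad \|y\|_{L^\infty}\ge c\,\nu^{-1/20}.$$
The control can be supported in an arbitrarily small cap around the axis. Another example is the linear field $u=(-x_1-x_2,\;x_1-x_2,\;2x_3)$ on the unit sphere. So (1.4) fails along a single ray of controls, and no stronger norm of $u$ can repair it. Neither a maximum modulus estimate nor a bound on the dissipation rate holds uniformly in $\nu$.

The second result, Theorem 4.1, uses controls that depend on $\nu$ and act on all of $\Gamma$. We construct solutions whose boundary values tend to zero like a power of $\nu$, while the solutions converge to a non-zero vortex. In a ball, this is Hill's vortex [11].

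Section 5 draws the consequences for (P) with $\Gamma_c=\Gamma$, in geometries where this vortex exerts positive lift. At fixed viscosity the lift can grow faster than $\|u\|_{L^2(\Gamma)}^s$ for every $s<3$. With pointwise bounded controls it exceeds $\nu^{-s}$ for every $s<2/5$ and small $\nu$. The drag is zero in both cases.

## 2 Preliminary results

### 2.1 Notation

We use cylindrical coordinates $(r,\theta,z)$. We always assume that $\Omega$ is bounded, of class $C^\infty$ and invariant under rotations about the $z$-axis, and that every component of $\Gamma$ meets this axis. Each component is then generated by an arc, its *profile*, that joins two *poles* on the axis. Both $\Omega$ and its meridian section $\Sigma\subset\{(r,z):r>0\}$ are simply connected.

We parametrize each profile by arclength $\tau$, starting from the pole where $\mathbf n=e_z$. Let $d$ be the distance to $\Gamma$. Near a profile, $(\tau,d)$ are smooth orthogonal coordinates on $\overline\Sigma$, with unit vectors $e_\tau,e_d$. The line $\tau=0$ lies on the axis. Integrals over subsets of $\Sigma$ are taken with respect to $dr\,dz$. We write $t_\pm=\max(\pm t,0)$. The positive constants $c,C$ never depend on $\nu$ or on the solution.

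A control is called *regular* if it is smooth and axisymmetric and has zero flux through each component of $\Gamma$. For a regular control and any $\nu>0$, problem (1.1) has at least one axisymmetric weak solution [15]. Every weak solution is smooth up to the boundary [9, Chapter IX].

### 2.2 Axisymmetric flows

An axisymmetric solution with regular control has the form
$$y=r^{-1}\big(-\psi_z\,e_r+\psi_r\,e_z+\gamma\,e_\theta\big).$$
Here $\psi$ and $\gamma$ are smooth on $\overline\Sigma$, and $\psi$, $\nabla\psi$, $\gamma$ vanish on the axis. Near $\Gamma$ we have
$$y_\tau:=y\cdot e_\tau=r^{-1}\partial_d\psi,\qquad y_d:=y\cdot e_d=-r^{-1}e_\tau\cdot\nabla\psi. \tag{2.1}$$
Thus the boundary values of $\psi$ are $\psi_u(\tau)=\int_0^\tau r\,u\cdot\mathbf n\,d\tau'$. With the planar solenoidal field $v=(-\psi_z,\psi_r)$, the azimuthal component of (1.1) reads
$$v\cdot\nabla\gamma=\nu\operatorname{div}(r\nabla\gamma)-2\nu\,\partial_r\gamma\quad\text{in }\Sigma. \tag{2.2}$$
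The maximum principle gives $|\gamma|\le\max_\Gamma r|u_\theta|$.

Flows without swirl are described by $\varphi=\psi/r^2$. We regard axisymmetric functions also as functions on the smooth domain $\Omega_5\subset\mathbb R^4\times\mathbb R$ with meridian section $\Sigma$. Its Laplacian acts on them as $\Delta_5=\Delta+\frac2r\partial_r$, where $\Delta$ is the Laplacian of $\mathbb R^3$. Put
$$y[\varphi]=\operatorname{curl}(r\varphi\,e_\theta)=-r\varphi_z\,e_r+(2\varphi+r\varphi_r)\,e_z,\qquad \eta=-\Delta_5\varphi .$$
The field $y=y[\varphi]$ has zero flux through each component of $\Gamma$, and
$$\operatorname{curl}y=r\eta\,e_\theta,\qquad \tfrac12\nabla|y|^2-(y\cdot\nabla)y=y\times\operatorname{curl}y=-\eta\,\nabla(r^2\varphi). \tag{2.3}$$
Since $\Omega$ is simply connected, $y$ solves (1.1) with some pressure and with $u=y|_\Gamma$ if and only if
$$y\cdot\nabla\eta=\nu\Delta_5\eta. \tag{2.4}$$

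### 2.3 The force as a volume integral

Let $\zeta$ be a smooth solenoidal field with $\zeta=e$ on $\Gamma_b$ and $\zeta=0$ on the rest of $\Gamma$. Testing (1.1) with $\zeta$ gives the formula of [13, Section 2.4]:
$$F_e=\int_\Omega\big(\nu\,y\cdot\Delta\zeta+(y\cdot\nabla)\zeta\cdot y\big)\,dx-\int_\Gamma\Big(\nu\,u\cdot\frac{\partial\zeta}{\partial\mathbf n}+(u\cdot\mathbf n)(u\cdot\zeta)\Big)\,dS. \tag{2.5}$$
For axisymmetric solutions, $f_d=0$ by symmetry.

## 3 Unbounded states for a fixed control

### 3.1 Swirling sinks

In the next definition we assume $\mathbf n(P)=e_z$. This can be arranged by the reflection $z\mapsto-z$.

**Definition 3.1.** *A regular control $u$ is a swirling sink at the pole $P$ if there are $\tau_0,s_0,k>0$ such that $u\cdot\mathbf n>0$ on the cap $\Gamma_P=\{0\le\tau\le\tau_0\}$ around $P$, and*
$$r\,u_\theta\ge k\quad\text{at all points of }\Gamma\setminus\Gamma_P\text{ where }0<\psi_u<s_0. \tag{3.1}$$

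Such controls exist with support in any neighborhood of a pole. Take suction on a small cap, blowing with the same flux on the adjacent ring, and $u\cdot\mathbf n=0$ elsewhere. Then choose $u_\theta>0$ on the closed ring.

The linear field from the introduction is also a swirling sink. Here $\psi_u=r^2z$ and $ru_\theta=r^2$. The set $\{0<\psi_u<s_0\}$ consists of a punctured polar cap and a thin band above the equator.

**Theorem 3.2.** *Let $u$ be a swirling sink. There are $c,\nu_0>0$, depending only on $\Omega$ and $u$, such that for $0<\nu<\nu_0$ every axisymmetric solution of (1.1) satisfies*
$$\nu\|\nabla y\|_{L^2(\Omega)}^2\ge c\log\log\frac1\nu,\qquad \|y\|_{L^2(\Omega)}^2\ge c\log\log\frac1\nu,\qquad \|y\|_{L^\infty(\Omega)}\ge c\,\nu^{-1/20}.$$

The mechanism is the one behind Burgers' vortex [3]. Fluid that keeps its angular momentum while it approaches the axis must spin at a speed of order $1/r$. The difficulty is that nothing is known about the shape of the solution. Small eddies near the wall could remove the angular momentum before the fluid comes close to the axis, much as the branching flows of Tobasco and Doering [24] transport heat. We will find a distance from the wall at which such eddies are ineffective.

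By (1.5) we may assume $k=1$. After decreasing first $\tau_0$ and then $s_0$, we have $|\gamma|\le\frac12$ on $\Gamma_P$ and $\psi_u(\tau_0)>2s_0$. On $\Gamma_P$ the function $\psi_u$ is increasing, and $\psi_u\ge c\tau^2$. We put
$$E=1+\nu\|\nabla y\|_{L^2(\Omega)}^2,\qquad L=\log\frac1\nu .$$

Let $\tilde u$ be a smooth solenoidal extension of $u$. Testing (1.1) with $y-\tilde u$ gives
$$\nu\|\nabla y\|_{L^2}^2=\nu\int_\Omega\nabla y:\nabla\tilde u\,dx-\int_\Omega(y\cdot\nabla)\tilde u\cdot(y-\tilde u)\,dx.$$
Hence
$$E\le C\big(1+\|y\|_{L^2(\Omega)}^2\big). \tag{3.2}$$
Pointwise we have $|\nabla\psi|\le r|y|$, $|\nabla^2\psi|\le C(|y|+r|\nabla y|)$ and $|\nabla\gamma|\le2r|\nabla y|$. Since $1/r\in L^{3/2}(\Omega)$, we also have $\int_\Sigma|y|^2\le C\|y\|_{L^6(\Omega)}^2$. It follows that
$$\|\psi\|_{H^2(\Sigma)}^2+\|\nabla\gamma\|_{L^2(\Sigma)}^2\le CE/\nu. \tag{3.3}$$
Finally, we multiply the planar Laplacian of $\psi$ by $\min(\psi_+,s_0)$ and integrate by parts. As $\nabla\psi$ is bounded on $\partial\Sigma$, this yields
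$$\int_{\{0<\psi<s_0\}}|\nabla\psi|^2\le C(E/\nu)^{1/2}. \tag{3.4}$$

### 3.2 Transport of angular momentum

For small $h>0$ let $Q=\{0<\tau<\tau_0,\ 0<d<h\}\subset\Sigma$. In $Q$ we have $r\le C\tau$. A Lipschitz function $\Theta:\overline Q\to[0,1]$ is called a *streamline cut-off* if $\Theta=1$ for $d=0$ and $v\cdot\nabla\Theta=0$ almost everywhere. We use the convex functions
$$G_-(\gamma)=(1-\gamma)_+^2,\qquad G_+(\gamma)=(\gamma-\tfrac12)_+^2 ,$$
which satisfy $G_-+G_+\ge\frac18$.

**Lemma 3.3.** *Assume that $\psi>s_0$ on the side $\tau=\tau_0$ of $Q$. Let $\Theta$ be a streamline cut-off, and let $g\ge0$ be a Lipschitz function that vanishes outside $(0,s_0)$. Put*
$$\langle F\rangle=\int_0^{\tau_0}\big(F\,g(\psi)\,\Theta\,\psi_\tau\big)(\tau,h)\,d\tau,$$
$$R=(\nu E)^{1/2}\Big(\|g(\psi)\|_{H^1(\Sigma)}+\|g\|_\infty\|\nabla\Theta\|_{L^2(Q)}\Big)+\nu\|g\|_\infty\int_0^{\tau_0}|\nabla\gamma(\tau,h)|\,d\tau .$$
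*Then*
$$\langle1\rangle=\int g\,dt,\qquad \langle G_-(\gamma)\rangle\le CR,\qquad \langle G_+(\gamma)\rangle\le2\nu\int_Q g(\psi)\,r|\nabla\gamma|^2+CR .$$

*Proof.* Put $\chi=g(\psi)\Theta$. Then $v\cdot\nabla\chi=0$, and $\chi$ vanishes on both lateral sides of $Q$. The outward flux element of $v$ is $\psi_\tau d\tau$ on the lower side of $Q$ and $-\psi_\tau d\tau$ on the upper side. So the first claim follows from $\operatorname{div}(\chi v)=0$.

For $G=G_\pm$ consider the Lipschitz field $K=G(\gamma)v-\nu r\nabla G(\gamma)$. By (2.2),
$$\operatorname{div}K=-\nu rG''(\gamma)|\nabla\gamma|^2-2\nu\,\partial_rG(\gamma).$$
Let $(A,\xi)$ be either $(\Sigma,g(\psi))$ or $(Q,\chi)$. We multiply by $\xi$ and integrate over $A$. Since $v\cdot\nabla\xi=0$ and $\gamma$ is bounded, (3.3) gives
$$\int_{\partial A}\xi\,K\cdot\mathbf n+\nu\int_A\xi\,rG''(\gamma)|\nabla\gamma|^2=-\nu\int_A\big(r\nabla G(\gamma)\cdot\nabla\xi+2\xi\,\partial_rG(\gamma)\big)=O(R). \tag{3.5}$$
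For $A=Q$, the upper side contributes $-\langle G(\gamma)\rangle+O(R)$ to the boundary integral.

If $G=G_+$, then $K=0$ on $\Gamma_P$. So (3.5) for $A=Q$ proves the third claim.

If $G=G_-$, then $g(\psi)K$ vanishes on the axis and, by (3.1), on $\Gamma\setminus\Gamma_P$. We subtract (3.5) for $Q$ from (3.5) for $\Sigma$. The integrals over $\Gamma_P$ cancel. The difference of the terms containing $G''$ is non-negative, because $0\le\chi\le g(\psi)$. This proves the second claim. $\square$

### 3.3 Removing the eddies

The flux in Lemma 3.3 has no sign, since $\psi_\tau$ may be negative. We now choose $h$ and $\Theta$ so that its negative part is small. The first step flattens the hills and valleys of $\psi$. It is an elementary way of selecting a path in Kronrod's tree of level sets, a tool used for steady flows in [16].

**Lemma 3.4.** *Let $\psi$ be of class $C^1$ on the rectangle $[0,\tau_0]\times[0,h]$, with $\psi(\cdot,0)$ non-decreasing. There is a Lipschitz function $\Psi$ such that $\Psi(\cdot,0)=\psi(\cdot,0)$, the function $\Psi(\cdot,h)$ is non-decreasing, and $\nabla\Psi\in\{0,\nabla\psi\}$ almost everywhere.*

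*Proof.* Let $a=(0,0)$ and $b=(\tau_0,0)$. With $\pi$ ranging over paths in the rectangle, define
$$\Psi_1(x)=\inf_{\pi:\,x\to a}\ \max_\pi\psi,\qquad \Psi(x)=\sup_{\pi:\,x\to b}\ \min_\pi\Psi_1 .$$
Then $\Psi_1\ge\psi$ and $\Psi\le\Psi_1$. Appending a segment to a path shows that
$$\Psi_1(x')\le\max\Big(\Psi_1(x),\max_{[x,x']}\psi\Big),\qquad \Psi(x')\ge\min\Big(\Psi(x),\min_{[x,x']}\Psi_1\Big). \tag{3.6}$$
Hence $\Psi_1$ is Lipschitz and locally constant on $\{\Psi_1>\psi\}$. Likewise $\Psi$ is Lipschitz and locally constant on $\{\Psi<\Psi_1\}$. Two Lipschitz functions have the same gradient almost everywhere on the set where they coincide. This proves the statement on $\nabla\Psi$. Straight paths along the lower side give $\Psi=\Psi_1=\psi$ there.

Suppose that $x$ lies to the left of $x'$ on the upper side and that $\Psi(x)>t>\Psi(x')$. By (3.6) there is $x''\in[x,x']$ with $\Psi_1(x'')<t$. Since $\Psi_1(x)>t$, we have $x''\ne x$. There is a path from $x''$ to $a$ on which $\psi<t$, and hence $\Psi_1<t$. There is also a path from $x$ to $b$ on which $\Psi_1>t$. The points $a,b,x'',x$ lie on the boundary of the rectangle in this cyclic order. So the two paths meet, which is a contradiction. $\square$

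**Lemma 3.5.** *Let $\nu$ be small and $\varepsilon:=E/L\le1$. There are $h\in[\nu^{7/8},\nu^{3/4}]$ and a streamline cut-off $\Theta$ such that*
$$\nu\|\nabla\Theta\|_{L^2(Q)}^2\le C\varepsilon^{1/2},\qquad \int_0^{\tau_0}\big(\Theta\,(\psi_\tau)_-+\nu|\nabla\gamma|\big)(\tau,h)\,d\tau\le C\varepsilon^{1/4}.$$

*Proof.* Put
$$e(d)=\nu\int_0^{\tau_0}\big(|\nabla^2\psi|^2+|\nabla\psi|^2+|\nabla\gamma|^2\big)(\tau,d)\,d\tau .$$
By (3.3), $\int e\le CE$. We choose $h\in[\nu^{7/8},\nu^{3/4}]$ with
$$h\,e(h)+\int_0^h(t/h)^{1/2}e(t)\,dt\le C\varepsilon. \tag{3.7}$$
This is possible because the integral of the left-hand side with respect to $dh/h$ is at most $3\int e$, while the interval has measure $L/8$ for $dh/h$.

Let $\rho=(\nu h)^{1/2}$. Then $\nu/\rho\le\nu^{1/16}\le\varepsilon$. From (3.7) and the Cauchy-Schwarz inequality we obtain
$$m:=\int_Q|\nabla^2\psi|\le C\varepsilon^{1/2}\frac\rho\nu,\qquad \|\psi_{\tau\tau}(\cdot,h)\|_{L^2}+\|\nabla\gamma(\cdot,h)\|_{L^2}\le\frac{C\varepsilon^{1/2}}\rho. \tag{3.8}$$
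This gives the bound for $\nu|\nabla\gamma|$.

With $\Psi$ from Lemma 3.4, define
$$\Theta=\big(1-|\psi-\Psi|/\rho\big)_+ .$$
Since $\nabla(\psi-\Psi)\in\{0,\nabla\psi\}$, this is a streamline cut-off. Let $T$ be the function $\psi-\Psi$ truncated at the levels $\pm\rho$. Integration by parts gives
$$\rho^2\int_Q|\nabla\Theta|^2=\int_Q\nabla T\cdot\nabla\psi\le C\rho\Big(m+\int_{\partial Q}|\nabla\psi|\Big)\le C\rho(1+m).$$
In the last step we integrated $\nabla^2\psi$ along coordinate lines, using that $\nabla\psi$ is bounded on $\Gamma$ and zero on the axis. With (3.8) we get $\nu\|\nabla\Theta\|_{L^2(Q)}^2\le C\varepsilon^{1/2}$.

Now let $I$ be a component of $\{\tau\in(0,\tau_0):\psi_\tau(\tau,h)<0\}$. On $I$ the function $\psi-\Psi$ decreases at least as fast as $\psi$. Therefore
$$\int_I\Theta|\psi_\tau|\,d\tau\le2\rho.$$
Moreover, $\psi_\tau$ vanishes at the left end of $I$, so
$$\int_I|\psi_\tau|\,d\tau\le|I|^{3/2}\|\psi_{\tau\tau}\|_{L^2(I)}.$$
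We take the geometric mean of these bounds and sum over $I$. Hölder's inequality and (3.8) give
$$\int_0^{\tau_0}\Theta\,(\psi_\tau)_-\,d\tau\le(2\rho)^{1/2}\sum_I|I|^{3/4}\|\psi_{\tau\tau}\|_{L^2(I)}^{1/2}\le C\rho^{1/2}\|\psi_{\tau\tau}(\cdot,h)\|_{L^2}^{1/2}\le C\varepsilon^{1/4}.\qquad\square$$

### 3.4 Proof of Theorem 3.2

*Dissipation and energy.* By (3.2), it is enough to show $E\ge c\log L$. So we may assume $E\le\log L$. Take $h$ and $\Theta$ from Lemma 3.5, and put $s=L^{-1/8}$. Choose $g$ with support in $[s,s_0]$ such that
$$0\le g(t)\le1/t,\qquad g(t)=1/t\ \text{ on }[2s,s_0/2],\qquad |g'|\le Cs^{-2}.$$

By (3.3) and the embedding $H^2(\Sigma)\subset C^{5/6}(\overline\Sigma)$,
$$|\psi(\tau,d)-\psi_u(\tau)|\le Ch^{5/6}(E/\nu)^{1/2}\le C\nu^{1/8}E^{1/2}\le s\quad\text{in }Q.$$
Thus Lemma 3.3 applies. At points of $Q$ where $g(\psi)\ne0$, we have $r^2\le C\psi_u\le2C\psi$. Hence $g(\psi)r^2\le C$, and
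$$\nu\int_Qg(\psi)\,r|\nabla\gamma|^2\le C\nu\int_Qr|\nabla y|^2\le CE .$$

By (3.4) and Lemma 3.5,
$$R\le C(\nu E)^{1/2}s^{-2}(E/\nu)^{1/4}+Cs^{-1}E^{1/2}\varepsilon^{1/4}.$$
This tends to zero, because $s^{-1}\varepsilon^{1/4}=E^{1/4}L^{-1/8}$. Since $\frac18\le G_-(\gamma)+G_+(\gamma)\le C$, Lemmas 3.3 and 3.5 give
$$\frac18\log\frac{s_0}{4s}\le\frac18\langle1\rangle\le\langle G_-(\gamma)+G_+(\gamma)\rangle+\frac Cs\int_0^{\tau_0}\Theta\,(\psi_\tau)_-\,d\tau\le CE+o(1).$$
Thus $E\ge c\log L$.

*Maximal speed.* Let $M=1+\|y\|_{L^\infty}$. We may assume $M\le\nu^{-1/20}$. By (3.2), $E\le CM^2$. With $e$ as in Lemma 3.5, choose $h\in[\nu^{1/2},2\nu^{1/2}]$ such that $h\,e(h)\le CE$. Take $\Theta=1$, and let $g$ be the hat function of height one on $[s,2s]$. Here $s=c_0M^{-4}$ with a small constant $c_0$.

For small $\nu$ we have $|\psi-\psi_u|\le CMh\le s/2$ in $Q$. At points of $\overline Q$ where $g(\psi)\ne0$, it follows that
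$$\tau\le Cs^{1/2},\qquad |\gamma|+|\psi_\tau|\le CMs^{1/2}.$$
Since $|G_-(\gamma)-1|\le C|\gamma|$, we obtain for small $c_0$
$$\langle G_-(\gamma)\rangle\ge\frac s2-CM^2s^{3/2}\ge\frac s4 .$$
On the other hand, $R\le C\nu^{1/2}M^2/s+C\nu^{1/4}M$. Lemma 3.3 therefore implies $s\le C\nu^{1/4}M$, that is, $M^5\ge c\,\nu^{-1/4}$. $\square$

## 4 Flows sustained by vanishing controls

Let $\varphi_0$ solve
$$-\Delta_5\varphi_0=1\ \text{ in }\Omega_5,\qquad\varphi_0=0\ \text{ on }\partial\Omega_5, \tag{4.1}$$
and put $y_0=y[\varphi_0]$. This field is tangent to $\Gamma$ and satisfies (2.4) for every $\nu$. It obeys Batchelor's law $\eta=\text{const}$ [2]. In the unit ball, $\varphi_0=(1-|x|^2)/10$ and $y_0$ is Hill's vortex.

The field $y_0$ slips along the wall with a speed of order one. We remove this slip by weak uniform suction. The fluid is returned near a pole, where the pressure is high and $y_0$ is small.

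**Theorem 4.1.** *Let $0<\beta<\frac12$. There are $C,\nu_0>0$ such that for $0<\nu<\nu_0$ there exist a regular control $u_\nu$ and a smooth axisymmetric solution $y_\nu$ of (1.1), without swirl, with*
$$|u_\nu|\le\frac{C\nu^\beta}{(r+\nu^{\beta/3})^2}\ \text{ on }\Gamma,\qquad |y_\nu-y_0|\le C\Big(\nu^{\beta/3}+e^{-d/\nu^{1-\beta}}\Big)\ \text{ in }\Omega. \tag{4.2}$$
*In particular, $\|u_\nu\|_{L^\infty(\Gamma)}\le C\nu^{\beta/3}$ and $\|u_\nu\|_{L^2(\Gamma)}\le C\nu^{2\beta/3}$, while $y_\nu\to y_0\neq0$ in $L^p(\Omega)$ for all $p<\infty$.*

We first build an approximate solution from the classical asymptotic suction profile [21]. Since the control is ours to choose, the correction need not vanish on $\Gamma$. Instead we prescribe its stream function and its vorticity there. Vorticity boundary data are also used to construct planar examples in [17].

Throughout this section we write
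$$q=\nu^\beta,\qquad\delta=\nu/q,\qquad\sigma=\nu/q^2,\qquad\ell=Kq^{1/3},\qquad L=\log\frac1\nu .$$
Here $q$ is the suction speed, $\delta$ the thickness of the layer, and $\ell$ the radius of the inlet. The constant $K\ge1$ is fixed below. We will often use
$$q/\delta=\nu/\delta^2=1/\sigma,\qquad \delta=\sigma q.$$
Since $\beta<\frac12$, we have $\sigma L^C\to0$ for every $C$. We fix a smooth non-decreasing function $\kappa$ with $\kappa=0$ on $(-\infty,\frac12]$ and $\kappa=1$ on $[1,\infty)$.

### 4.1 An approximate solution

Let $M\ge12$ be a number to be chosen in Section 4.3. Constants and the smallness of $\nu$ may depend on $\Omega$, $\beta$ and $M$. Put
$$r_0(\tau)=r(\tau,0),\qquad Z=d/\delta,\qquad \mathcal D=r_0\,\partial_\tau.$$
Let $S$ be the union, over all profiles, of the strips
$$\{r_0(\tau)\ge\ell,\ 0\le Z\le2ML\}.$$

A smooth function $F$ on $S$, depending on $\nu$, is called *tame* if for all $i,j\ge0$ there is $C$ with $|\mathcal D^i\partial_Z^jF|\le L^C$ for all small $\nu$. The symbol $\mathcal O$ stands for any tame function. Sums, products, derivatives $\mathcal D$ and $\partial_Z$, and integrals in $Z$ of tame functions are tame.

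The functions $r/r_0$, $r_0/r$ and $q/r$ are tame. If $H^2d\tau^2+dd^2$ is the metric of $\Sigma$, then
$$\Delta_5=\partial_d^2+\Big(\frac{\partial_dH}H+\frac{3\,\partial_dr}r\Big)\partial_d+\frac1{r^3H}\,\partial_\tau\Big(\frac{r^3}H\,\partial_\tau\Big).$$
As $\delta/r=\sigma q/r$, we obtain
$$\delta^2\Delta_5=\partial_Z^2+\sigma\mathcal T\quad\text{on }S. \tag{4.3}$$
Here $\mathcal T$ is a second-order operator in $\mathcal D,\partial_Z$ with tame coefficients and no term of order zero. The operator $\delta^2(\Delta-\frac2r\partial_r)$ has the same form.

**Lemma 4.2.** *For small $\nu$ there is a smooth axisymmetric function $\varphi^a$ such that $y^a=y[\varphi^a]$ and $\eta^a=-\Delta_5\varphi^a$ have the following properties.*

*(a) The field $y^a$ and its trace satisfy (4.2), and*
$$\|\varphi^a\|_{C^4(\overline\Omega_5)}\le\nu^{-3},\qquad\|\nu\Delta_5\eta^a-y^a\cdot\nabla\eta^a\|_{C^1(\overline\Omega_5)}\le\nu^{M-3}.$$

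*(b) Outside $S$ we have $\eta^a=1$. There is a tame function $b(\tau)\ge-C$, with $b\ge2ML-C$ where $r_0=\ell$, such that with $\lambda=Z+b(\tau)$*
$$y^a\cdot\nabla=-\sigma^{-1}\partial_Z+\mathcal O\,\partial_Z+\mathcal O\,\mathcal D,\qquad\eta^a=1+\delta^{-1}e^{-\lambda}\mathcal O\quad\text{on }S, \tag{4.4}$$
$$\delta^2\partial_d\eta^a=e^{-\lambda}(1+\sigma\mathcal O)\quad\text{on }S\cap\{\lambda\le ML\}. \tag{4.5}$$

*Proof. Step 1: the outer flow.* Let $\varphi^o=\varphi_0+\varphi_1$, where $\varphi_1$ is harmonic in $\Omega_5$ with boundary values
$$\varphi_1=q\,r_0^{-2}\,\kappa(r_0/\ell)\int_0^\tau r_0\,d\tau' .$$
Then $y^o=y[\varphi^o]$ solves (2.4) with $\eta=1$, and $y^o\cdot\mathbf n=q$ where $r_0\ge\ell$.

Let $\varrho\ge r$ be the distance to the set of poles. On $\Gamma$ it is comparable to $r$. For each pole $P$, the function $(|X-P|^2+\ell^2)^{-1}$ is superharmonic in $\mathbb R^5$. We use the sum of these functions as a barrier, and then apply Schauder estimates [10, Chapter 6] on balls of radius $c(\varrho+\ell)$. This gives
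$$|\nabla^j\varphi_1|\le C_j\,q\,(\varrho+\ell)^{-2-j},\qquad j\ge0, \tag{4.6}$$
with $C_j$ independent of $K$. In particular $|\nabla\varphi_1|\le C_1K^{-3}$. By Hopf's lemma, $\partial_d\varphi_0>0$ on $\Gamma$. So we can fix $K$ such that
$$c\le a(\tau):=\partial_d\varphi^o(\tau,0)\le C .$$

On $S$ we have $q\le Cr^3$. Hence (4.6) shows that $\nabla\varphi^o$, $\varphi^o/r$ and $\partial_d(y^o\cdot e_d)$ are tame. By (2.1),
$$y^o_\tau=r\,\mathcal O,\qquad y^o_d=-q+\delta\,\mathcal O. \tag{4.7}$$
We define
$$b=-\log a+2ML\big(1-\kappa(r_0/(2\ell))\big).$$

*Step 2: the layer.* Let $\Phi$ be tame. By (2.1), the relations (4.7) also hold for $y=y[\varphi^o+\delta\Phi]$. So $y\cdot\nabla$ has the form stated in (4.4), with coefficients that are affine in $\Phi,\mathcal D\Phi,\partial_Z\Phi$. By (4.3), the associated vorticity is
$$\eta=1-\delta^{-1}(\partial_Z^2+\sigma\mathcal T)\Phi. \tag{4.8}$$
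It follows that
$$\nu\Delta_5\eta-y\cdot\nabla\eta=-\frac1{\sigma\delta}\Big(\partial_Z^3(\partial_Z+1)\Phi-\sigma\mathcal N(\Phi)\Big). \tag{4.9}$$
Here $\mathcal N(\Phi)$ is a sum of terms that are linear or quadratic in $\Phi$ and its derivatives $\mathcal D^i\partial_Z^j\Phi$, with tame coefficients.

Let $\mathcal C$ be the class of functions $e^{-\lambda}\mathcal O$. Its elements are tame, since $\lambda\ge-C$. Thus $\mathcal N$ maps $\mathcal C$ to itself. If $\Phi,\tilde\Phi\in\mathcal C$ and $\Phi-\tilde\Phi\in\sigma^j\mathcal C$, then $\mathcal N(\Phi)-\mathcal N(\tilde\Phi)\in\sigma^j\mathcal C$.

For $F\in\mathcal C$, let $G$ be the result of applying the operator $-\int_Z^{2ML}dZ'$ three times to $F$. Put
$$\mathcal SF=e^{-Z}G(\tau,0)+\int_0^Ze^{Z'-Z}G(\tau,Z')\,dZ' .$$
Then $G$ and $\mathcal SF$ belong to $\mathcal C$, and
$$\partial_Z^3(\partial_Z+1)\mathcal SF=F,\qquad\partial_Z\mathcal SF(\tau,0)=0 .$$
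Define $\Phi_0=e^{-\lambda}$ and $\Phi_{j+1}=\Phi_0+\sigma\mathcal S\mathcal N(\Phi_j)$. By induction, $\Phi_{j+1}-\Phi_j\in\sigma^{j+1}\mathcal C$. Fix $m$ with $\sigma^m\le\nu^M$ and let $\Phi=\Phi_m$. The expression in parentheses in (4.9) then belongs to $\sigma^{m+1}\mathcal C$, and
$$\Phi=e^{-\lambda}(1+\sigma\mathcal O),\qquad\partial_Z\Phi(\tau,0)=-e^{-b}. \tag{4.10}$$

*Step 3: the cut-off.* Put
$$\varphi^a=\varphi^o+\delta\big(1-\kappa(\lambda-ML)\big)\Phi .$$
The second term vanishes near the edges $r_0=\ell$ and $Z=2ML$ of $S$. We extend it by zero. Part (b) follows from (4.8) and (4.10).

Where the cut-off differs from one, we have $e^{-\lambda}\le\nu^M$. Hence the residual is $(\sigma\delta)^{-1}\nu^M\mathcal O$ on $S$ and zero elsewhere. Each spatial derivative costs at most a factor $C/\delta$. Both $\sigma^{-1}\delta^{-2}$ and $\delta^{-3}$ are smaller than $\nu^{-3}$ by a power of $\nu$. Together with (4.6), this gives the two norm bounds in (a).

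For (4.2) we use $|y[\varphi]|\le2|\varphi|+r|\nabla\varphi|$. By (4.6) and (4.10),
$$|y^a-y_0|\le C(q\ell^{-2}+e^{-Z}).$$
On $\Gamma$ we have
$$|\varphi^a|+r|\partial_\tau\varphi^a|\le Cq(r+\ell)^{-2}+\delta L^C\le Cq(r+\ell)^{-2}.$$
Where $r_0\ge2\ell$, the normal derivative is $\partial_d\varphi^a=a-e^{-b}=0$. Where $r_0\le2\ell$, we have $r|\partial_d\varphi^a|\le C\ell\le Cq\ell^{-2}$. This proves (a). $\square$

### 4.2 The linearized equation

Let $\mathbf X$ be the space of axisymmetric $\eta\in C^{2,1/2}(\overline\Omega_5)$ that vanish on the boundary. For $\eta\in\mathbf X$ let $\varphi$ solve $-\Delta_5\varphi=\eta$ with zero boundary values. Put
$$\mathcal L\eta=y^a\cdot\nabla\eta-\nu\Delta_5\eta+y[\varphi]\cdot\nabla\eta^a .$$

The last term is very large in the layer. To control it we use the weight $1/\partial_d\eta^a$, as in the stability theorems of Rayleigh and Arnold [1]. With this weight, its leading part becomes a momentum flux and can be integrated by parts. All norms and integrals in the next lemma refer to the three-dimensional domain $\Omega$.

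**Lemma 4.3.** *For small $\nu$ and all $\eta\in\mathbf X$ we have $\|\eta\|_{L^2}\le C\nu^{-6}\|\mathcal L\eta\|_{L^2}$.*

*Proof. Step 1: the weight.* On $S\cap\{\lambda\le ML\}$ define $\mu$ by $e^{-\mu}=\delta^2\partial_d\eta^a$. By (4.5), $\mu=\lambda+\sigma\mathcal O$. Let
$$w(t)=\int_{-\infty}^te^s\big(1-\kappa(s-10L)\big)\,ds .$$
Then $w(t)=e^t$ for $t\le10L$, and $w$ is constant for $t\ge10L+1$. Moreover,
$$w''\le w',\qquad0\le w'\le w\le3\nu^{-10}.$$
Put $W=w(\mu)$ where $\mu$ is defined, and $W=w(\infty)$ elsewhere. This function is smooth on $\overline\Omega$, and $W\ge c$. Below, $w'$ and $w''$ mean $w'(\mu)$ and $w''(\mu)$, extended by zero. Define
$$\mathcal E=\nu\int W|\nabla\eta|^2+\frac1\sigma\int(w'-w'')\eta^2 .$$

We have $w''\partial_Z\mu=\delta\,\partial_d(w'(\mu))$ and $\eta=0$ on $\Gamma$. Integration by parts gives
$$\int w''\partial_Z\mu\;\eta^2=-\delta\int w'\big(2\eta\,\partial_d\eta+\eta^2\Delta d\big)\le\Big(\frac12+C\delta\Big)\int w'\eta^2+2\delta^2\int W|\nabla\eta|^2 .$$
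Now we use $\partial_Z\mu=1+\sigma\mathcal O$, $|w''|\le w'+(w'-w'')$ and $\delta^2=\sigma\nu$. Writing $w'=(w'-w'')+w''$ and absorbing small terms, we obtain
$$\int(w'+|w''|)\eta^2\le C\sigma\mathcal E. \tag{4.11}$$
Since $|\nabla W^{1/2}|^2\le C\delta^{-2}w'$, Poincaré's inequality for $W^{1/2}\eta$ gives
$$\int W\eta^2\le C\mathcal E/\nu. \tag{4.12}$$

Let $V=\{\mu\le10L\}$. In $V$ we have $w'=W\ge c$ and $d\le C\delta L$. Outside $V$ we have $W\ge\nu^{-10}$. Hence
$$\|\eta\|_{L^2(V)}^2\le C\sigma\mathcal E,\qquad\|\eta\|_{L^2(\Omega\setminus V)}^2\le C\nu^9\mathcal E. \tag{4.13}$$

*Step 2: transport and diffusion.* Integration by parts yields
$$\int(y^a\cdot\nabla\eta-\nu\Delta_5\eta)W\eta=\nu\int W|\nabla\eta|^2+2\pi\nu\int_{\rm axis}W\eta^2\,dz-\frac12\int\eta^2\,\mathcal BW,$$
where $\mathcal B=y^a\cdot\nabla+\nu(\Delta-\frac2r\partial_r)$. By (4.3) and (4.4), $\mathcal B-\sigma^{-1}(\partial_Z^2-\partial_Z)$ has tame coefficients and no term of order zero. Therefore
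$$\mathcal BW=-\sigma^{-1}(w'-w'')+\mathcal O\,w'+\mathcal O\,w'' .$$
With (4.11) we get
$$\int(y^a\cdot\nabla\eta-\nu\Delta_5\eta)W\eta\ge\big(\tfrac12-\sigma L^C\big)\mathcal E. \tag{4.14}$$

*Step 3: the induced velocity.* Write $y=y[\varphi]$. We test $-\Delta_5\varphi=\eta$ with $\varphi$ over $\Omega$. The term on the axis is again non-negative. By Hardy's inequality $\|\varphi/d\|_{L^2}\le C\|\nabla\varphi\|_{L^2}$ and by (4.13),
$$\|\nabla\varphi\|_{L^2}\le C\|d\,\eta\|_{L^2}\le C\delta L(\sigma\mathcal E)^{1/2}.$$
We extend $\varphi$ by zero to a cylinder of fixed large radius $r_*$. On each horizontal plane we use the two-dimensional Hardy inequality
$$\int\frac{\varphi^2}{r^2\log^2(r_*/r)}\le4\int|\nabla\varphi|^2.$$
It follows that
$$Y:=\|y/r\|_{L^2(\Omega\cap\{r>\ell/4\})}\le CL\|\nabla\varphi\|_{L^2}\le C\delta L^2(\sigma\mathcal E)^{1/2}. \tag{4.15}$$

*Step 4: the coupling term.* In $V$ we have $W\partial_d\eta^a=\delta^{-2}$ exactly. In $S\setminus V$ we have $\lambda\ge10L-1$. So (4.4) gives
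$$W\,y\cdot\nabla\eta^a=\delta^{-2}y_d+\delta^{-1}\mathcal O\,\frac{y_\tau}r\quad\text{in }V,\qquad W|\nabla\eta^a|\le\delta^{-2}L^C\quad\text{in }S\setminus V.$$
Outside $S$ the gradient of $\eta^a$ vanishes.

Let $\chi=\kappa(2r/\ell)\chi_0(d)$, where $\chi_0$ is a fixed cut-off to the coordinate neighborhood of $\Gamma$ that equals one near $d=0$. Then $\chi=1$ on $V$ and $\chi=0$ for $r\le\ell/4$. The field $B=\chi e_\tau/r$ satisfies $|\nabla B|\le Cr^{-2}$. By (2.1) and (2.3),
$$\chi\,y_d\,\eta=B\cdot\big(\tfrac12\nabla|y|^2-(y\cdot\nabla)y\big).$$
Both $B$ and $y$ are tangent to $\Gamma$. Therefore
$$\Big|\int\chi\,y_d\,\eta\Big|=\Big|\int\Big((y\cdot\nabla)B\cdot y-\tfrac12|y|^2\operatorname{div}B\Big)\Big|\le CY^2 .$$
We compare the coupling term with $\delta^{-2}\int\chi\,y_d\,\eta$. Using (4.13) and (4.15), we find
$$\Big|\int W\eta\;y\cdot\nabla\eta^a\Big|\le C\delta^{-2}Y^2+L^CY\Big(\delta^{-1}\|\eta\|_{L^2(V)}+\delta^{-2}\|\eta\|_{L^2(\Omega\setminus V)}\Big)\le\sigma L^C\mathcal E .$$

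*Step 5: conclusion.* Combining this with (4.14) and (4.12), we obtain for small $\nu$
$$\frac14\mathcal E\le\int(\mathcal L\eta)\,W\eta\le C\nu^{-5}\|\mathcal L\eta\|_{L^2}\,(\mathcal E/\nu)^{1/2}.$$
Hence $\|\eta\|_{L^2}\le C(\mathcal E/\nu)^{1/2}\le C\nu^{-6}\|\mathcal L\eta\|_{L^2}$. $\square$

### 4.3 Proof of Theorem 4.1

Schauder estimates in $\Omega_5$ and Lemma 4.2(a) give
$$\nu\|\eta\|_{\mathbf X}\le C\|\mathcal L\eta\|_{C^{0,1/2}}+C\nu^{-3}\|\eta\|_{C^{1,1/2}} .$$
We interpolate the last norm between $\mathbf X$ and $L^2(\Omega_5)$, and note that $\|\eta\|_{L^2(\Omega_5)}\le C\|\eta\|_{L^2(\Omega)}$. Lemma 4.3 then yields, for small $\nu$,
$$\|\eta\|_{\mathbf X}\le\nu^{-N}\|\mathcal L\eta\|_{C^{0,1/2}},$$
with an exponent $N$ that does not depend on $M$.

As a map from $\mathbf X$ to the axisymmetric functions in $C^{0,1/2}(\overline\Omega_5)$, the operator $\mathcal L$ is a compact perturbation of the isomorphism $-\nu\Delta_5$. It is injective, and hence invertible.

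The function $\varphi^a+\varphi$ solves (2.4) if and only if
$$\eta=\mathcal L^{-1}\big(\nu\Delta_5\eta^a-y^a\cdot\nabla\eta^a-y[\varphi]\cdot\nabla\eta\big).$$
The last term comes from a bilinear map $\mathbf X\times\mathbf X\to C^{0,1/2}$ whose norm is independent of $\nu$. We now fix $M=2N+12$. By Lemma 4.2(a), the right-hand side maps the ball of radius $\nu^{N+1}$ in $\mathbf X$ into itself, with Lipschitz constant $O(\nu)$. So it has a fixed point, which is smooth by elliptic regularity.

The field $y_\nu=y[\varphi^a+\varphi]$ solves (1.1) with the regular control $u_\nu=y_\nu|_\Gamma$. It differs from $y^a$ by $O(\nu)$ uniformly, so (4.2) holds. The norm bounds follow from (4.2) by integration. $\square$

## 5 The optimal control problem

### 5.1 Failure of linear a-priori estimates

We now keep the viscosity fixed and let the control grow.

**Corollary 5.1.** *Let $\nu>0$, and let $\Gamma_c\subset\Gamma$ be a neighborhood of a pole. There is a regular control $u^*$, supported in $\Gamma_c$, such that for large $t$ every axisymmetric solution of (1.1) with $u=tu^*$ satisfies*
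$$\|y\|_{L^2(\Omega)}\ge c\,t\,\big(\log\log(t/\nu)\big)^{1/2},\qquad\|y\|_{L^\infty(\Omega)}\ge c\,t\,(t/\nu)^{1/20}.$$
*In particular, no estimate $\|y\|_{L^2(\Omega)}\le C(1+\|u\|)$ holds for all smooth controls supported in $\Gamma_c$, whatever the norm $\|\cdot\|$.*

*Proof.* Let $u^*$ be a swirling sink supported in $\Gamma_c$. Apply Theorem 3.2 to $y/t$, which solves (1.1) with viscosity $\nu/t$. $\square$

Thus (1.4) fails even for a control set of dimension one, the simplest case of the setting in [13, Section 4].

### 5.2 Unbounded lift

Let $\Gamma_b$ be an interior component of $\Gamma$. With $\varphi_0$ from (4.1), define
$$\Lambda=-\frac12\int_{\Gamma_b}r^2|\nabla\varphi_0|^2\;\mathbf n\cdot e_z\,dS .$$
This number depends only on the geometry. It is positive for a symmetric convex body placed below the middle of a symmetric convex container.

**Lemma 5.2.** *Let $\Omega=\Omega'\setminus\overline B$, where $\overline B\subset\Omega'$ and both $B$ and $\Omega'$ are smooth convex domains of revolution. Assume that $B$ is symmetric about the plane $z=0$, and that $\Omega'$ is symmetric about a plane $z=z_0>0$. Then $\Lambda>0$ for $\Gamma_b=\partial B$.*

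*Proof.* We use the standard reflection argument. The reflection $z\mapsto-z$ maps $\Omega_5\cap\{z<0\}$ into $\Omega_5$. It maps the part of the container wall in $\{z<0\}$ to interior points. Hence the function
$$\varphi_0(r,-z)-\varphi_0(r,z)$$
is harmonic in $\Omega_5\cap\{z<0\}$, zero on the plane and on the body, and positive on the container wall. Every point of this set can be joined to the container wall by a downward segment. So the function is positive throughout.

By Hopf's lemma, $|\nabla\varphi_0|$ is strictly larger at each point of the upper half of $\Gamma_b$ than at its mirror image. On the upper half we have $\mathbf n\cdot e_z\le0$, with strict inequality near the pole. $\square$

**Theorem 5.3.** *Assume $\Lambda>0$, and consider (P) with $\Gamma_c=\Gamma$ and $D_0\ge0$.*

*(a) Let $\nu>0$ and $0<s<3$. There are regular controls $u_k$ and smooth solutions of (1.1) with $f_d=0$ and*
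$$\frac{f_l}{1+\|u_k\|_{L^2(\Gamma)}^s}\to\infty .$$
*In particular, for $U=\mathbb R^3$ the infimum of (P) is $-\infty$ for every $\alpha\ge0$.*

*(b) Let $U$ contain a ball around the origin, and let $0<s<\frac25$. For all sufficiently small $\nu$ there is a smooth admissible pair with $f_d=0$ and $f_l\ge\nu^{-s}$. For fixed $\alpha$, the infimum of (P) tends to $-\infty$ as $\nu\to0$.*

*Proof.* Let $(y_{\nu'},u_{\nu'})$ be given by Theorem 4.1 for the viscosity $\nu'$. By (2.3),
$$(y_0\cdot\nabla)y_0=\nabla\big(\tfrac12|y_0|^2+r^2\varphi_0\big).$$
On $\Gamma$ we have $y_0\cdot\mathbf n=0$ and $|y_0|=r|\nabla\varphi_0|$. By (2.5) and Theorem 4.1, the lift of $y_{\nu'}$ converges, as $\nu'\to0$, to
$$\int_\Omega(y_0\cdot\nabla)\zeta\cdot y_0\,dx=-\int_\Omega\zeta\cdot\nabla\big(\tfrac12|y_0|^2+r^2\varphi_0\big)\,dx=\Lambda .$$
By (1.5), the pair $(ty_{\nu'},tu_{\nu'})$ solves (1.1) with viscosity $\nu=t\nu'$. Its drag is zero, and its lift is $t^2(\Lambda+o(1))$.

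For (a), fix $\nu$ and let $t=\nu/\nu'\to\infty$. The $L^2$-norm of the control is $O(t^{1-2\beta/3})$. For $\beta$ close to $\frac12$ we have $s(1-2\beta/3)<2$, which proves the first claim. The second is the case $s=2$.

For (b), take $t=c_1(\nu')^{-\beta/3}$, with $c_1$ so small that $tu_{\nu'}$ takes values in the given ball. Then $\nu=c_1(\nu')^{1-\beta/3}$ runs through all small viscosities. The lift is at least $c\,\nu^{-2\beta/(3-\beta)}$, and $2\beta/(3-\beta)$ tends to $\frac25$ as $\beta\to\frac12$. The control cost stays bounded. $\square$

Let us close with the limits of these results.

1. Theorem 3.2 covers all axisymmetric solutions, and these exist for every $\nu$. It says nothing about solutions that break the symmetry.
2. Theorem 5.3 uses controls on the container as well as on the body, whereas [13] has $\Gamma_c\subset\Gamma_b$. For controls on the body alone, we have shown that the states are unbounded, but not that the lift is. We do not claim that (P) is unbounded when $\nu$ is fixed and $U$ is bounded.
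3. We do not claim that the rates are sharp, or that the constructed flows are stable. A wide gap remains between our lower bounds and Hopf's exponential upper bound.
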